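# Online Learning over a Rate-Limited Channel: Error-Feedback meets the Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an online learner in $d$ dimensions hears about each loss only through a message of $b$ bits, and let $\delta=\max\{1,d/b\}$. Known algorithms have regret of order $\sqrt{T\delta}$. Known lower bounds match this only after denying the encoder memory or dictating its compressor. This leaves a basic question open: *what is the minimax regret when the encoder may remember the past and code as it likes?* For linear losses, we determine it up to universal constants for all $T$, $d$ and $b\ge3$. Subject to the caps $T$ and $\sqrt{T\delta}$, it is $\sqrt{T\delta}$ against an adversary that sees the current decision, $\sqrt T+\delta^{3/2}$ against one that sees only past decisions, and $\sqrt T+\delta$ against an oblivious one. For $\beta$-smooth losses and an oblivious adversary, we obtain $\tilde O(\sqrt T+(1+\beta)\delta)$, and prove that this is tight in high dimension, subject to the same caps. Our protocols build on error-feedback. They make the learner play the uncompressed iterate in expectation, and they use a Lyapunov function in which the energy of the memory variables pays for the quantization noise.

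## 1 Introduction

In many learning systems, the device that observes the data is separated from the device that acts by a narrow link. The standard remedy is to compress the feedback, and the standard companion to compression is error-feedback [2, 3]: the sender stores whatever it failed to transmit and adds it to a later message. Mitra, Pappas and Hassani [1] showed that this mechanism does not need an objective function. It works for temporal difference learning with correlated data, and it confines the effect of compression to a higher-order term. Their analysis follows an uncompressed *perturbed iterate* together with the stored error. We take this idea to a setting with no statistical model at all, and ask: *How much regret must an online learner pay when each adversarial loss reaches it through $b$ bits?*

**Motivation.** Two lines of work suggest that the answer is $\sqrt{T\delta}$. Mayekar and Tyagi [5] prove the corresponding lower bound for stochastic optimization, but explicitly restrict attention to memoryless quantizers. This excludes error-feedback. Yang, Li and Zhang [7] prove matching upper and lower bounds for online convex optimization with compression, but their lower bound forces the sender to use a compressor designed to maximize delay. Neither result determines what $b$ bits can achieve. We show that $\sqrt{T\delta}$ is correct in some regimes and polynomially too large in others.

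### 1.1 Our Contributions

1. **Minimax Regret for Linear Losses.** Theorems 1–3 give the following rates, each tight up to universal constants.

   | The adversary sees | Minimax regret | Bits per round for $O(\sqrt T)$ regret |
   |---|---|---|
   | the current decision | $\min\{T,\sqrt{T\delta}\}$ | $\Theta(d)$ |
   | past decisions | $\min\{T,\sqrt{T\delta},\sqrt T+\delta^{3/2}\}$ | $\Theta(1+d/T^{1/3})$ |
   | nothing | $\min\{T,\sqrt T+\delta\}$ | $\Theta(1+d/\sqrt T)$ |

   Without a bit constraint, all three adversaries yield $\Theta(\sqrt T)$. To our knowledge, these are the first tight regret bounds for this problem that allow arbitrary encoders with memory.

2. **Optimality of Error-Feedback.** Theorem 1 implies that plain error-feedback is optimal among all deterministic protocols, for linear and for general convex losses.

3. **The Price of Curvature.** For $\beta$-smooth losses, Theorems 4 and 5 identify the oblivious minimax regret in high dimension, up to logarithms. The cost of compression grows as $(1+\beta)\delta$ until the regret reaches $\sqrt{T\delta}$.

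4. **Technical Challenges and Proof Techniques.** Error-feedback makes the learner lag behind the uncompressed iterate, and an adversary can exploit a lag in every round. We replace the lag by zero-mean noise. We must then keep noisy decisions feasible and pay for the noise when the losses are curved. Section 6 outlines both steps.

**Scope of our Work.** We consider one encoder, the Euclidean ball and a known horizon. The linear case is settled completely. For curved losses, two gaps remain. The oblivious lower bound stops growing with $\beta$ at $\delta d^{1/4}$, and we do not have matching bounds for smooth losses against an adversary that sees past decisions.

### 1.2 Related Work

• **Limits of Gradient Compression.** For memoryless quantizers and a worst-case domain, the optimization error is of order $\sqrt{\delta/T}$ [5]. By online-to-batch conversion, this forces regret $\sqrt{T\delta}$. Acharya et al. [6] let the quantizer depend on past *messages*, but not on past gradients. Error-feedback attains the same rate for non-smooth functions [4], and this is tight for zero-respecting methods with a worst-case compressor [9].

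• **Online Learning with Limited Communication.** The closest regret bounds are those of [7], and of [8] for networks. Encoded gradients on graphs are studied in [10]. The distributed experts problem is studied in [11, 12], where the constraint is on total communication. Kanade et al. [11] already use negative regret on some stretches of the input to pay for saved communication.

• **Tools from Earlier Work.** Perturbed iterates originate in [13], and our joint Lyapunov function is modelled on that of [1]. Sending an unbiased compression of the iterate appears in [14], and sending it relative to a shared memory appears in [15]. Our sign quantizer follows [16, 17]. Randomizing inside a Dikin ellipsoid is due to [18]. The coupling in Algorithm 2 resembles elastic averaging [19]. Our lower bounds use the orthogonal adversary of [20] and a hidden null space, as in [21].

## 2 Model and Problem Setup

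Let $\mathbb B$ be the unit Euclidean ball in $\mathbb R^d$, and fix $b\ge3$. A *protocol* consists of a learner and an encoder who share a random seed. In round $t=1,\dots,T$:

1. The learner plays $x_t\in\mathbb B$, a function of the seed and the messages received so far.
2. The encoder observes a loss $f_t$.
3. The encoder sends exactly $b$ bits, which may be any function of the seed and $f_1,\dots,f_t$.

The regret is $R_T=\sum_t f_t(x_t)-\min_{u\in\mathbb B}\sum_t f_t(u)$.

**Losses.** Every $f_t:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, with a $\beta$-Lipschitz gradient. The case $\beta=0$ gives linear losses, and $\beta=\infty$ imposes no smoothness.

**Adversaries.** An *oblivious* adversary fixes all losses in advance. An *adaptive* one chooses $f_t$ after seeing $x_1,\dots,x_{t-1}$. A *strongly adaptive* one also sees $x_t$. None of them sees the seed. We denote the three minimax expected regrets by $\mathcal R^{\rm obl}_\beta\le\mathcal R^{\rm ad}_\beta\le\mathcal R^{\rm str}_\beta$.

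**Notation.** The symbol $\asymp$ means equality up to universal constants, and $P_V$ is the orthogonal projection onto a subspace $V$. We set
$$k=\min\{d,\lfloor b/3\rfloor\},\qquad m=\lceil 4d/k\rceil\le 5d/k\le25\delta .$$
A message can carry three streams of $k$ bits each. *Block* $j\ge0$ consists of rounds $jm+1,\dots,(j+1)m$.

## 3 Error-Feedback meets Online Learning

Let $-g_t$ be a subgradient of $f_t$ at $x_t$, and let $S_t=g_1+\dots+g_t$. For a parameter $\rho>0$, define
$$\Phi(S)=\sqrt{\rho^2+\|S\|^2},\qquad y_t=\nabla\Phi(S_{t-1}).$$
The point $y_t$ is what an uncompressed regularized leader would play. It takes the role of the perturbed iterate, and only the encoder knows it.

We use two compressors.

- The deterministic map $\mathcal Q$ rounds each coordinate toward zero to a multiple of $m/\sqrt d$.
- The randomized map $\mathcal D$ takes $v\in\mathbb B$ and uses shared orthonormal vectors $u_1,\dots,u_k$, each uniform on the sphere. The encoder draws an independent sign $\sigma$ with mean $\|v\|$ and sends the $k$ bits $s_i=\sigma\,\mathrm{sign}\langle u_i,v\rangle$. The learner forms
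$$\mathcal D(v)=\frac1{k\kappa}\sum_{i=1}^k s_iu_i,\qquad \kappa=\mathbb E|\langle u_1,z\rangle|\ \text{ for any unit vector } z.$$

**Algorithm 1 (`EF-OL`).** Start with $\hat S_0=e_0=0$. In block $j$:

1. The encoder uses one stream to send $h_j=\mathcal Q(e_j)$.
2. The learner plays by one of the three rules below.
3. At the end of the block, both set $\hat S_{j+1}=\hat S_j+h_j$. The encoder updates its memory to $e_{j+1}=e_j-h_j+\sum_{t\in\text{block }j}g_t$.

Thus $e_j=S_{jm}-\hat S_j$. The *anchor* $\hat y_j=\nabla\Phi(\hat S_j)$ is known to both parties. With $\omega_j=1-\|\hat y_j\|^2$, define the local norm
$$\|v\|_j^2=\frac{\|v\|^2}{\omega_j}+\frac{\langle\hat y_j,v\rangle^2}{\omega_j^2},$$
and let $A_j$ be the positive definite matrix with $\|A_jv\|_j=\|v\|$ for all $v$.

**Rule S (play the anchor).** In block $j$, play $x_t=\hat y_j$.

**Rule A (send the lag afresh).** Let $r=27m/\rho$ and $x_1=0$. For $t\geq2$ in block $j$, play
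$$x_t=\hat y_j+rA_j\,\mathcal D\big(r^{-1}A_j^{-1}(y_t-\hat y_j)\big).$$
The bits are sent after round $t-1$, using fresh randomness.

**Rule O (spread the lag over time).** For $jm\le s\le(j+2)m$, define the path
$$S^j_s=S_s-\Big(1-\frac{s-jm}{m}\Big)_+e_j .$$
It starts at $\hat S_j$, absorbs the memory during block $j$, and then coincides with $S_s$. Let $r=27/\rho$. After each round $s$ of blocks $j$ and $j+1$, the encoder sends
$$D^j_s=\mathcal D\Big(r^{-1}A_j^{-1}\big(\nabla\Phi(S^j_s)-\nabla\Phi(S^j_{s-1})\big)\Big).$$
For each $j$, these rounds are split into consecutive groups of $\lfloor d/k\rfloor$. Within a group, the directions $u_i$ are distinct columns of one Haar-random orthogonal matrix. The learner plays $0$ in block $0$, and in block $j+1$ it plays
$$x_t=\hat y_j+rA_j\sum_{s=jm+1}^{t-1}D^j_s .$$
Two paths are active at a time, so three streams suffice.

**Remark 1.** All protocols in this paper run in time polynomial in $d$ and $\log T$ per round. Algorithm 1 needs only the subgradient at the played point.

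## 4 Analysis of `EF-OL` against Three Adversaries

**Theorem 1.** *For all $T,d\ge1$, $b\ge3$ and $\beta\in[0,\infty]$,*
$$\mathcal R^{\rm str}_\beta\asymp\min\{T,\sqrt{T\delta}\}.$$

**Theorem 2.** *For all $T,d\ge1$ and $b\ge3$,*
$$\mathcal R^{\rm ad}_0\asymp\min\{T,\ \sqrt{T\delta},\ \sqrt T+\delta^{3/2}\}.$$

**Theorem 3.** *For all $T,d\ge1$ and $b\ge3$,*
$$\mathcal R^{\rm obl}_0\asymp\min\{T,\ \sqrt T+\delta\}.$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Discussion.** An oblivious adversary can simulate a deterministic protocol, and Rule S is deterministic. Theorem 1 therefore gives the minimax regret of deterministic protocols against every adversary.

Randomization changes the form of the bound, because compression then contributes a term that does not grow with $T$. With three bits per round, the regret falls from $\sqrt{dT}$ to $\sqrt T+d^{3/2}$ against an adaptive adversary, and to $\sqrt T+d$ against an oblivious one. The gap between these two rates is necessary. Rule O reuses its noise over many rounds, and an adversary that watches past decisions can learn that noise.

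**Remark 2.** For $\beta$-smooth losses and an adaptive adversary, Rule A has expected regret $O(\sqrt T+\delta^{3/2}+\delta(\beta T)^{1/3})$; see Appendix B. We do not claim that this is tight.

## 5 Curved Losses and the Price of Smoothness

When the losses are curved, zero-mean noise is no longer free. We therefore design an iterate that gains on the comparator whenever it is expensive to transmit. Here the encoder evaluates gradients at its own iterate.

**Algorithm 2 (Multi-Scale `EF-OL`).** Let $H=\lceil\log_2T\rceil$, $J=H+2$, and $\lambda_h=2^{-h}/4$ for $0\le h\le H$. The encoder keeps an iterate $w_t$ and lagging copies $v^h_t$, all starting at $0$. Its memory variables are $e^h_t=w_t-v^h_t$.

1. After round $t$, the encoder sets
$$w_{t+1}=\Pi_{\mathbb B}\Big(w_t-\eta\nabla f_t(w_t)-\frac1{H+1}\sum_{h}\lambda_he^h_t\Big),\qquad v^h_{t+1}=v^h_t+\lambda_he^h_t .$$
2. It forms $J$ inputs $a^h_t$ with rates $\mu_h$:
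$$(\mu_h,a^h_t)=\begin{cases}(1,\ e^0_{t+1})&h=0,\\(\lambda_h,\ e^{h-1}_t)&1\le h\le H,\\(\lambda_H,\ w_t)&h=H+1.\end{cases}$$
Let $\varsigma^h_t$ be the smallest of the $J$ scales $2,1,\dots,2^{-H}$ that is at least $\|a^h_t\|$.
3. The seed selects a uniformly random level $h$ and scale $\varsigma$. One bit reports whether $\varsigma=\varsigma^h_t$. If so, the encoder sends $\mathcal D(a^h_t/\varsigma)$, and the learner sets $\hat a^h_t=J^2\varsigma\,\mathcal D(a^h_t/\varsigma)$. All other estimates $\hat a^{h'}_t$ are zero. This randomness is fresh in each round.
4. Starting from $\hat z^h_1=0$, the learner sets $\hat z^h_{t+1}=(1-\mu_h)\hat z^h_t+\mu_h\hat a^h_t$. In round $t$ it plays $x_t=\Pi_{\mathbb B}(\sum_h\hat z^h_t)$.

**Theorem 4.** *For $\beta<\infty$ and a suitable $\eta$, Algorithm 2 has expected regret*
$$O\big((\sqrt T+(1+\beta)\delta)\log^3(2T)\big)$$
*against an oblivious adversary.*

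**Theorem 5.** *There is a universal $c>0$ such that, for all $T,d\ge1$, $b\ge3$ and $\beta\in(0,\infty]$,*
$$\mathcal R^{\rm obl}_\beta\ge c\min\{T,\ \sqrt{T\delta},\ \beta\delta,\ \delta d^{1/4}\}.$$

The proofs are in Appendices D and E. Combined with Theorems 1 and 3, these results have two consequences.

**Message 1: The price of curvature is linear.** If $d\ge\min\{\beta^4,(T/\delta)^2\}$, the last term in Theorem 5 is redundant. Then, up to a factor $O(\log^3(2T))$,
$$\mathcal R^{\rm obl}_\beta\ \text{ equals }\ \min\{T,\ \sqrt{T\delta},\ \sqrt T+(1+\beta)\delta\}.$$

**Message 2: Without smoothness, plain error-feedback is optimal in high dimension.** If $\beta=\infty$ and $T\le\delta\sqrt d$, the minimax regret is $\Theta(\min\{T,\sqrt{T\delta}\})$ against all three adversaries.

## 6 Technical Challenges in Analysis and Overview of our Proof Techniques

**Proof Sketch for Theorems 1–3.** The regret exceeds the bound for the perturbed iterate by $\sum_t\langle g_t,y_t-x_t\rangle$. Error-feedback keeps the lag at $O(\delta/\rho)$, which gives Theorem 1. Rules A and O make the excess vanish in expectation. Encoding the whole lag in one message creates noise of size $\delta^{3/2}/\rho$. Encoding it over $O(\delta)$ messages, in orthogonal directions, creates noise of size $\delta/\rho$. In both cases the noise must fit inside the ball, which determines $\rho$.

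For the lower bounds, the adversary runs a version of error-feedback itself. It hides a direction, and in each round it plays the part of that direction which the learner has not yet found.

**Proof Sketch for Theorems 4 and 5.** A joint Lyapunov function for the iterate and its copies shows that the regret of $w_t$ contains a negative multiple of the memory energy $\sum_{t,h}\lambda_h\|e^h_t\|^2$. The variance of the learner's decisions is controlled by the same energy, so the two terms cancel. For the lower bound, the losses penalize distance from a hidden subspace. Each new direction inside that subspace costs $\Omega(d)$ bits to describe.

## 7 Conclusion and Future Work

We determined the minimax regret of online linear optimization over a $b$-bit channel, and found that it separates three adversaries that are equivalent without compression. We also determined the cost of curvature against an oblivious adversary in high dimension, up to logarithms. Three questions remain: the rate for non-smooth losses when $T>\delta\sqrt d$, the rate for smooth losses against an adaptive adversary, and the extension to several encoders that each see part of the loss.

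## A Preliminary Results and Facts

**Lemma 1 (Regret of the Perturbed Iterate).** *For any decisions $x_t$,*
$$R_T\le\rho+\frac T{2\rho}+\sum_t\langle g_t,y_t-x_t\rangle .$$

*Proof.* With $y=\nabla\Phi(S)$, we have $\nabla^2\Phi(S)=(I-yy^\top)/\Phi(S)\preceq I/\rho$. Hence $\Phi(S_t)\le\Phi(S_{t-1})+\langle g_t,y_t\rangle+1/(2\rho)$. Summing gives $\|S_T\|\le\rho+\sum_t\langle g_t,y_t\rangle+T/(2\rho)$. By convexity, $R_T\le\|S_T\|-\sum_t\langle g_t,x_t\rangle$. ∎

**Lemma 2 (Bound on the Memory Variable).** *For every $j$, $\|e_j\|\le2m$, and $h_j$ can be sent on one stream during block $j$. For $t$ in block $j$, $\|S_{t-1}-\hat S_j\|\le3m$.*

*Proof.* Rounding gives $\|e_j-h_j\|\le m$, and a block adds at most $m$ to the memory. So $\|e_{j+1}\|\le2m$. The integer vector $\sqrt d\,h_j/m$ has $\ell_1$-norm at most $d\|e_j\|/m\le2d$. Writing each entry in unary, with a sign bit and a stop bit, takes at most $4d\le mk$ bits. Finally, $\|S_{t-1}-\hat S_j\|\le\|e_j\|+m$. ∎

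**Lemma 3 (Sign Quantizer).** *For fixed $v,w\in\mathbb B$,*
$$\mathbb E\,\mathcal D(v)=v,\qquad\|\mathcal D(v)\|\le\sqrt m,\qquad\mathbb E\langle w,\mathcal D(v)\rangle^2\le2 .$$

*Proof.* For $v\ne0$, rotational symmetry gives $\mathbb E[\mathrm{sign}\langle u_i,v\rangle\,u_i]=\kappa v/\|v\|$. Since $\mathbb E\sigma=\|v\|$, the first claim follows, also for $v=0$.

For a standard Gaussian vector $Z$, $\sqrt{2/\pi}=\mathbb E|Z_1|=\kappa\,\mathbb E\|Z\|\le\kappa\sqrt d$. So $\kappa^{-2}\le2d$, and $\|\mathcal D(v)\|^2=1/(k\kappa^2)\le2d/k\le m$.

By Cauchy–Schwarz, $\mathbb E\langle w,\mathcal D(v)\rangle^2\le(k\kappa^2)^{-1}\sum_i\mathbb E\langle w,u_i\rangle^2\le1/(\kappa^2d)\le2$. ∎

**Lemma 4 (Local Geometry).**

*(a) If $\|v\|_j\le1/3$, then $\hat y_j+v\in\mathbb B$.*

*(b) If $S$ and $S'$ are within distance $\rho$ of $\hat S_j$, then $\|\nabla\Phi(S)-\nabla\Phi(S')\|_j\le9\|S-S'\|/\rho$.*

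*Proof.* Drop the index $j$. For (a), $\|\hat y+v\|^2\le(1-\omega)+2\omega/3+\omega/9\le1$.

For (b), write $\hat\Phi=\Phi(\hat S)$, so that $\omega=\rho^2/\hat\Phi^2$. Fix $S$ with $\|S-\hat S\|\le\rho$, and let $y=\nabla\Phi(S)$. The function $\Phi$ is $1$-Lipschitz and at least $\rho$, so $\Phi(S)\ge\hat\Phi/2$. The same holds along the segment from $\hat S$ to $S$, which gives $\|y-\hat y\|\le2\rho/\hat\Phi$.

For a unit vector $g$, let $v=\nabla^2\Phi(S)g$. Then $\|v\|\le2/\hat\Phi=2\sqrt\omega/\rho$, and
$$|\langle\hat y,v\rangle|\le|\langle y,v\rangle|+\|y-\hat y\|\|v\|\le\frac{\rho^2}{\Phi(S)^3}+\frac{4\rho}{\hat\Phi^2}\le\frac{8\omega}\rho .$$
Thus $\|v\|_j\le\sqrt{68}/\rho\le9/\rho$. Integrating from $S'$ to $S$ proves (b). ∎

**Lemma 5 (Few Bits Find Little).** *Let $\theta$ be uniform on the unit sphere of a $D$-dimensional space. Fix $N$ subspaces of dimension at most $L$. The probability that $\|P_V\theta\|^2>1/2$ for one of them is at most $N2^{L/2}e^{-D/8}$.*

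*Proof.* Write a standard Gaussian vector as $R\theta$, with $R$ independent of $\theta$ and $\mathbb ER^2=D$. Jensen's inequality in $R$ gives
$$\mathbb Ee^{D\|P_V\theta\|^2/4}\le\mathbb Ee^{\chi^2_L/4}=2^{L/2}.$$
Apply Markov's inequality and a union bound. ∎

## B Analysis of `EF-OL`: Upper Bounds in Theorems 1–3

Playing $0$ gives regret at most $T$, which accounts for the first term in each minimum.

**Rule S.** The map $\nabla\Phi$ is $(1/\rho)$-Lipschitz, so Lemma 2 gives $\|y_t-x_t\|\le3m/\rho$. With $\rho=\sqrt{mT}$, Lemma 1 yields $R_T=O(\sqrt{T\delta})$ for every sequence of losses.

**Rule A.** Take $\rho\ge81m^{3/2}$. Lemmas 2 and 4(b) give $\|y_t-\hat y_j\|_j\le r$, so the argument of $\mathcal D$ lies in $\mathbb B$. Lemma 3 gives $\|x_t-\hat y_j\|_j\le r\sqrt m\le1/3$, so $x_t\in\mathbb B$ by Lemma 4(a).

Condition on the adversary's randomness and on the protocol's randomness for decisions before round $t$. This fixes $f_t$ and $y_t$, and the conditional mean of $x_t$ is $y_t$. For linear losses, it follows that $\mathbb E\langle g_t,y_t-x_t\rangle=0$. With $\rho=81m^{3/2}+\sqrt T$, Lemma 1 gives $\mathbb ER_T=O(\sqrt T+\delta^{3/2})$.

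For $\beta$-smooth losses,
$$\langle g_t,y_t-x_t\rangle\le\langle\nabla f_t(y_t),x_t-y_t\rangle+\beta\|x_t-y_t\|^2 .$$
The first term has mean zero. Since $\|\cdot\|\le\|\cdot\|_j$, we have $\|x_t-y_t\|\le2r\sqrt m=54m^{3/2}/\rho$. Choosing $\rho=81m^{3/2}+\sqrt T+m(\beta T)^{1/3}$ proves Remark 2.

**Rule O.** Take $\rho=1620m+\sqrt T$. Each step of the path $S^j$ has norm at most $1+\|e_j\|/m\le3$, so the path stays within $6m\le\rho$ of $\hat S_j$. By Lemma 4(b), every argument of $\mathcal D$ lies in $\mathbb B$.

Since $2m\le10d/k\le20\lfloor d/k\rfloor$, each path uses at most $20$ groups. The vectors $D^j_s$ within a group are orthogonal, there are at most $m$ of them, and each has norm at most $\sqrt m$. Every partial sum over $s$ therefore has norm at most $20m$. Hence $\|x_t-\hat y_j\|_j\le540m/\rho\le1/3$, and $x_t\in\mathbb B$.

Fix a sequence of linear losses. Then $g_t$, $\hat S_j$, $A_j$ and all arguments of $\mathcal D$ are deterministic. Each direction $u_i$ is marginally uniform, so each $D^j_s$ is unbiased. For $t$ in block $j+1$, the expectations telescope:
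$$\mathbb Ex_t=\nabla\Phi(S^j_{t-1})=y_t .$$
Block $0$ contributes at most $m$ to the sum in Lemma 1. Thus $\mathbb ER_T\le\rho+T/(2\rho)+m=O(\sqrt T+\delta)$. ∎

## C Lower Bounds in Theorems 1–3

We use linear losses $f_t(x)=-\langle g_t,x\rangle$, for which $R_T=\|S_T\|-\sum_t\langle g_t,x_t\rangle$. Independent random signs along one axis force $\mathbb ER_T=\Omega(\sqrt T)$ for every protocol.

Let $L=\min\{T,\lfloor d/(64b)\rfloor\}$. If $L<64$, then $T$ or $\delta$ is bounded by a constant, and all the claimed bounds are $O(\sqrt T)$. So assume $L\ge64$. Then $L\asymp\min\{T,\delta\}$.

**One phase.** The adversary plays $K$ phases of $L$ rounds each, followed by zero losses. At the start of a phase, let $S$ be the current sum of the $g_t$ and let $U=S^\perp$. The adversary draws $\theta$ uniformly from the unit sphere of $U$.

Number the rounds of the phase $1,\dots,L$. Let $V_0=\{0\}$ and $V_t=\mathrm{span}(P_Ux_1,\dots,P_Ux_t)$. Call the phase *good* if $\|P_{V_L}\theta\|^2\le1/2$.

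Condition on the seed and on everything before the phase. The decisions during the phase are then determined by the messages sent during it. So $V_L$ belongs to a family of at most $2^{bL}$ subspaces that does not depend on $\theta$. Since $\dim U\ge d/2$ and $bL\le d/64$, Lemma 5 bounds the probability that the phase is not good by
$$2^{bL+L/2}e^{-d/16}\le e^{-d/25}\le1/100 .$$
This holds however the encoder uses $\theta$.

**Oblivious adversary.** Take $K=1$ and $g_t=\theta$. In a good phase, $\langle\theta,x_t\rangle\le1/\sqrt2$ for all $t$. Hence $\mathbb ER_T\ge L(1-1/\sqrt2-1/100)\ge L/4$. Together with the $\sqrt T$ bound, this proves Theorem 3.

**Growth of the sum.** The strongly adaptive adversary plays $g_t=\theta-P_{V_t}\theta$, and the adaptive one plays $g_t=\theta-P_{V_{t-1}}\theta$. In both cases $g_t\in U$ and $\|g_t\|\le1$.

In a good phase, $\langle g_t,\theta\rangle\ge1/2$ for all $t$. The sum over the phase then has norm at least $L/2$. The sum over any phase is orthogonal to $S$, so $\|S\|^2$ never decreases from one phase to the next, and it grows by at least $L^2/4$ in a good phase. If $N$ phases are good, then
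$$\mathbb E\|S_T\|\ge\frac L2\,\mathbb E\sqrt N\ge\frac L2\cdot\frac{\mathbb EN}{\sqrt K}\ge\frac{L\sqrt K}4 .\tag{1}$$

**Strongly adaptive adversary.** Here $\langle g_t,x_t\rangle=\langle g_t,P_Ux_t\rangle=0$. Taking $K=\lfloor T/L\rfloor$ in (1) gives $\mathbb ER_T=\Omega(\sqrt{TL})$, which proves Theorem 1.

**Adaptive adversary.** Since $P_Ux_t\in V_t$,
$$\langle g_t,x_t\rangle\le\|P_{V_t}g_t\|=\|P_{V_t}\theta-P_{V_{t-1}}\theta\| .$$
The vectors on the right are mutually orthogonal, and their squared norms sum to at most $1$. By Cauchy–Schwarz, the learner gains at most $\sqrt L$ per phase. With $K=\min\{\lfloor T/L\rfloor,\lfloor L/64\rfloor\}$, inequality (1) gives
$$\mathbb ER_T\ge\frac{L\sqrt K}4-K\sqrt L\ge\frac{L\sqrt K}8=\Omega\big(\min\{T,\sqrt{T\delta},\delta^{3/2}\}\big).$$
Together with the $\sqrt T$ bound, this proves Theorem 2. ∎

## D Analysis of Multi-Scale `EF-OL`: Proof of Theorem 4

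Fix the losses. The sequences $w_t$ and $v^h_t$ are then deterministic and lie in $\mathbb B$. Define the memory energy
$$\mathcal E=\sum_{t=1}^T\sum_{h=0}^H\lambda_h\|e^h_t\|^2 .$$

**Step 1: The joint Lyapunov function.** For $u\in\mathbb B$, let
$$\psi_t=\|w_t-u\|^2+\frac1{H+1}\sum_h\|v^h_t-u\|^2 ,$$
so that $\psi_1\le2$. We expand both updates, using non-expansiveness of the projection and Jensen's inequality. The cross terms involving $e^h_t$ combine to $-2\lambda_h\|e^h_t\|^2/(H+1)$, and we obtain
$$\psi_{t+1}\le\psi_t-2\eta\langle\nabla f_t(w_t),w_t-u\rangle+2\eta^2-\frac1{H+1}\sum_h(2\lambda_h-3\lambda_h^2)\|e^h_t\|^2 .$$
Since $\lambda_h\le1/4$, we have $2\lambda_h-3\lambda_h^2\ge\lambda_h$. Summing over $t$ and using convexity gives
$$\sum_t\big(f_t(w_t)-f_t(u)\big)\le\frac1\eta+\eta T-\frac{\mathcal E}{2\eta J}.\tag{2}$$

**Step 2: Splitting the iterate across time scales.** Define
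$$z^0_t=e^0_t,\qquad z^h_t=v^{h-1}_t-v^h_t\ \ (1\le h\le H),\qquad z^{H+1}_t=v^H_t .$$
These vectors sum to $w_t$. For $1\le h\le H$, we have $e^h_t=e^{h-1}_t+z^h_t$ and $\lambda_{h-1}=2\lambda_h$. It follows that, for every level,
$$z^h_{t+1}=(1-\mu_h)z^h_t+\mu_ha^h_t .$$
This is the learner's recursion with exact inputs. The three kinds of input satisfy
$$\sum_{t<T}\sum_h\mu_h\|a^h_t\|^2\le4\mathcal E+\mathcal E/2+T\lambda_H\le5\mathcal E+1 .$$
Also $(\varsigma^h_t)^2\le4\|a^h_t\|^2+T^{-2}$ and $\sum_h\mu_h\le2$. Therefore
$$J^2\sum_{t<T}\sum_h\mu_h(\varsigma^h_t)^2\le B:=J^2(20\mathcal E+6).\tag{3}$$

**Step 3: Bounding the noise.** Level $h$ is selected together with its correct scale with probability $J^{-2}$. By Lemma 3, for any fixed $w\in\mathbb B$,
$$\mathbb E\hat a^h_s=a^h_s,\qquad\mathbb E\|\hat a^h_s\|^2\le mJ^2(\varsigma^h_s)^2,\qquad\mathbb E\langle w,\hat a^h_s\rangle^2\le2J^2(\varsigma^h_s)^2 .$$
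Let $\xi_t=\sum_h\hat z^h_t-w_t$. Then
$$\xi_t=\sum_{s<t}(Y_{t,s}-\mathbb EY_{t,s}),\qquad Y_{t,s}=\sum_h\mu_h(1-\mu_h)^{t-1-s}\hat a^h_s .$$
The $Y_{t,s}$ are independent over $s$, and each has at most one nonzero summand. Moreover $\sum_{t>s}\mu_h^2(1-\mu_h)^{2(t-1-s)}\le\mu_h$. With (3), this gives
$$\mathbb E\xi_t=0,\qquad\sum_t\mathbb E\|\xi_t\|^2\le mB,\qquad\sum_t\mathbb E\langle w_t,\xi_t\rangle^2\le2B .\tag{4}$$

**Step 4: The energy pays for the noise.** The projection moves $w_t+\xi_t$ by
$$(\|w_t+\xi_t\|-1)_+\le|\langle w_t,\xi_t\rangle|+\|\xi_t\|^2/2 .$$
Smoothness gives $\mathbb Ef_t(w_t+\xi_t)\le f_t(w_t)+\beta\,\mathbb E\|\xi_t\|^2/2$. Let $\Lambda=(1+\beta)m+\sqrt T$. Using the Lipschitz property and (4),
$$\sum_t\mathbb E\big[f_t(x_t)-f_t(w_t)\big]\le\frac{(1+\beta)mB}2+\sqrt{2TB}\le\frac{3\Lambda B}2+\frac T{2\Lambda}=30J^2\Lambda\mathcal E+9J^2\Lambda+\frac T{2\Lambda}.$$
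Choose $\eta=1/(60J^3\Lambda)$. The last term of (2) is then $-30J^2\Lambda\mathcal E$, so the energy cancels when the two bounds are added. What remains is $\mathbb ER_T=O(J^3\Lambda)$. ∎

## E Lower Bound for Curved Losses: Proof of Theorem 5

If $b>d$, the claim follows from the $\sqrt T$ bound. Otherwise, set
$$\alpha=2^{-18},\qquad a=\alpha/3,\qquad c_1=a^2/25,\qquad L=\lfloor d/b\rfloor,\qquad K=\big\lfloor\min\{T/L,\ c_1\sqrt d,\ c_1\beta^2\}\big\rfloor .$$
If $K=0$, the claimed bound is $O(\min\{T,\delta\})$ and follows from Theorem 3. Assume $K\ge1$.

**The instance.** Let $\Gamma$ be a $\lfloor d/2\rfloor\times d$ matrix with independent $N(0,1/d)$ entries, and let $W=\ker\Gamma$. Given $\Gamma$, draw $\theta_1,\dots,\theta_K$ independently and uniformly from the unit sphere of $W$. In each of the $L$ rounds of phase $j$, the loss is
$$f(x)=\tfrac12\Big(\phi\big(\mathrm{dist}(x,W)\big)-a\langle\theta_j,x\rangle\Big).$$
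After $K$ phases, the losses are zero. Here $\phi$ is the Huber function, equal to $\beta r^2/2$ for $r\le1/\beta$ and to $r-1/(2\beta)$ otherwise. For $\beta=\infty$, $\phi(r)=r$. These losses are convex, $1$-Lipschitz and $\beta$-smooth, and $\phi(r)\ge r-1/(2\beta)$ for all $r\ge0$.

Fix the seed. For a phase $j$ and a string of earlier messages, define the *codebook* as the set of all decisions that the learner can make during that phase. Each codebook has at most $2^{bL}\le2^d$ elements. There are at most $2^{Kd}$ codebooks, and they do not depend on $\Gamma$.

**Lemma 6 (Few Safe Directions).** *With probability at least $1-2e^{-d/2}$ over $\Gamma$, every codebook $\mathcal C$ admits a subspace $V$ of dimension less than $K$ such that*
$$a\,\mathrm{dist}(x,V)\le\mathrm{dist}(x,W)\qquad\text{for all }x\in\mathcal C .$$

*Proof.* Call a sequence $x_1,\dots,x_K$ *flat* if, with $V_i=\mathrm{span}(x_1,\dots,x_i)$,
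$$\mathrm{dist}(\Gamma x_i,\Gamma V_{i-1})<\alpha\,\mathrm{dist}(x_i,V_{i-1})\qquad\text{for all }i .$$
A flat sequence is linearly independent. Fix an independent sequence, and let $q_1,\dots,q_K$ be its Gram–Schmidt basis. The ratio of the two distances is $\mathrm{dist}(\Gamma q_i,\Gamma V_{i-1})$. The vectors $\Gamma q_i$ are independent Gaussians, so these ratios are independent. Their squares are distributed as $\chi^2_\nu/d$, with $\nu=\lfloor d/2\rfloor-i+1\ge d/4$.

A Chernoff bound with parameter $\alpha^{-2}$ gives
$$\Pr(\chi^2_\nu<\alpha^2d)\le e^d(1+2\alpha^{-2})^{-\nu/2}\le e^d(\alpha^2/2)^{d/8}\le2^{-3d}.$$
So the probability that some codebook contains a flat sequence is at most $2^{Kd}\cdot2^{Kd}\cdot2^{-3Kd}\le e^{-d/2}$.

A $p\times d$ standard Gaussian matrix has operator norm above $\sqrt p+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [22]. Hence $\|\Gamma\|\le3$ except with probability $e^{-d/2}$.

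Suppose neither failure occurs. Start from $V=\{0\}$, and repeatedly add to $V$ an element $x\in\mathcal C$ with $\mathrm{dist}(\Gamma x,\Gamma V)<\alpha\,\mathrm{dist}(x,V)$. This process stops after fewer than $K$ additions. At that point, every $x\in\mathcal C$ satisfies
$$\alpha\,\mathrm{dist}(x,V)\le\|\Gamma x\|\le3\,\mathrm{dist}(x,W).\qquad∎$$

**The learner's loss.** On the event of Lemma 6, let $V$ be the subspace for the codebook in force during phase $j$. Every decision $x$ in that phase satisfies
$$a\langle\theta_j,x\rangle\le a\|P_V\theta_j\|+a\,\mathrm{dist}(x,V)\le a\|P_V\theta_j\|+\mathrm{dist}(x,W).$$
Therefore $2f(x)\ge-a\|P_V\theta_j\|-1/(2\beta)$.

The subspace $V$ is determined by $\Gamma$ and the messages sent before phase $j$. Given these, $\theta_j$ is uniform on the unit sphere of $W$, and $\dim W\ge d/2$. So $\mathbb E\|P_V\theta_j\|\le\sqrt{2K/d}$. Off the event, we use $2f(x)\ge-a$. Altogether,
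$$2\,\mathbb E\sum_tf_t(x_t)\ge-KL\Big(a\sqrt{2K/d}+\frac1{2\beta}+2ae^{-d/2}\Big).$$

**The comparator's loss.** Let $\Theta=\sum_j\theta_j\in W$. The unit vector along $\Theta$ has total loss $-aL\|\Theta\|/2$. Since $\mathbb E\|\Theta\|^2=K$ and $\mathbb E\|\Theta\|^4\le3K^2$, Hölder's inequality gives $\mathbb E\|\Theta\|\ge\sqrt{K/3}$.

Combining the two estimates, and using $K\le c_1\sqrt d$ and $K\le c_1\beta^2$,
$$2\,\mathbb ER_T\ge aL\sqrt K\Big(\frac1{\sqrt3}-K\sqrt{\frac2d}-\frac{\sqrt K}{2a\beta}-2\sqrt Ke^{-d/2}\Big)\ge\frac{aL\sqrt K}4 .$$
Finally, $L\sqrt K\asymp\min\{\sqrt{T\delta},\ \delta d^{1/4},\ \beta\delta\}$. The bound holds for every seed, so some fixed sequence of losses attains it in expectation over the seed. ∎
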